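\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Sd}{\mathbb{S}^d}
\newcommand{\Hn}{\mathcal{H}_n}
\newcommand{\Err}{\mathcal{E}_d}
\newcommand{\Kb}{\mathcal{K}_{i\nu}}
\newcommand{\tZ}{\widetilde{Z}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\nn}[1]{|\!|\!|#1|\!|\!|}

\title{The Cost of Pointwise Simulation: Sharp Random-Bit Bounds for Isotropic Gaussian Random Fields on the $d$-Sphere}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The turning arcs, spectral, random coin and needlet methods evaluate a random field at each location separately, from a common supply of independent random numbers. This paper studies how many random bits any algorithm of this kind must read per location, on average, to approach a Gaussian field in the $L^2$-Wasserstein distance. The algorithm may be nonlinear and may choose adaptively what it reads. For the Chentsov and exponential covariances on $\Sd$, we find the exact asymptotic error at every exponential cost below $(e/2)^d$, and show that the error is exponentially small at every exponential cost above it. For any nonpolynomial covariance valid on all spheres and any $\gamma>0$, there are sets of $N$ locations, in dimension at most $N^\gamma$, on which a small fixed error requires $N^{1-\gamma}$ bits per location. In fixed dimension $d\ge2$, the optimal cost of a random spherical harmonic of degree $n$, at fixed accuracy, is $n^{(d-1)/2}$ up to logarithms, the square root of its number of degrees of freedom. The lower bounds rest on an inequality for decision trees that converts uncertainty principles into simulation costs. The matching upper bounds use localized waves and count the bits read, not the running time.

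\medskip
\noindent\textbf{Keywords:} Turning arcs; Schoenberg sequence; Uncertainty principle; Decision trees; Wasserstein distance; Curse of dimensionality
\end{abstract}

\section{Introduction}

Isotropic Gaussian random fields on spheres serve as models in cosmology, climatology and the geosciences \citep{MP}, and much of their use depends on simulation. When the target locations are numerous and irregularly placed, a convenient approach is to draw some random ingredients once and to compute the field from them at each location separately. We call such algorithms \emph{pointwise}. They include spherical harmonic expansions \citep{LS}, random coins \citep{Hansen} and needlet-type expansions \citep{BD}.

The turning arcs algorithm of \citet{AEL} is a particularly simple member of this class. It adds $L$ randomly oriented Gegenbauer waves, applies in every dimension, and for fixed $L$ takes a time proportional to the number of locations. Its output is only approximately Gaussian. For the Chentsov covariance, its authors observed striations that become stronger as $d$ increases from $2$ to $256$. This raises the question of whether the difficulty lies with Gegenbauer waves or with the problem itself. Can any pointwise algorithm be cheap at each location, accurate, and free of the curse of dimensionality?

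The earlier work known to us does not decide this. Quantitative central limit theorems, such as those of \citet{BDMT}, concern particular constructions. Random-bit approximation of Gaussian measures \citep{Giles} counts the bits needed for the whole field. Similarly, \citet{GM} show that an isotropic Gaussian field cannot be generated exactly from substantially fewer variables than it has harmonic coefficients. Such totals do not bound the work at one location, since a localized expansion uses only a tiny share of its coefficients there.

This paper bounds the number of random bits read per location, which we call the \emph{cost}. The principle is that the cost equals the number of degrees of freedom, multiplied by the smallest fraction of the sphere on which a function with the required spectrum can concentrate. With errors measured in the $L^2$-Wasserstein distance, we make this precise in three settings.
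\begin{itemize}
\item[1.] For the Chentsov and exponential covariances, as $d\to\infty$, there is a sharp threshold at the cost $(e/2)^d$. Below it, the least squared error is of order $d^{-1/2}$, with an explicit constant (Theorem \ref{thm1}).
\item[2.] For every covariance valid on all spheres, at a cost $d^\beta$ with $\beta$ not an integer, no pointwise algorithm is asymptotically more accurate than a truncated harmonic expansion (Theorem \ref{thm2}). If the covariance is not a polynomial in the cosine of the distance, some high-dimensional sets of $N$ locations require a nearly quadratic total cost (Theorem \ref{thm3}).
\item[3.] In fixed dimension, including $d=2$, a field of pure degree $n$ costs $n^{(d-1)/2}$ up to logarithms, at fixed accuracy. This is attained by waves confined to thin bands around great circles (Theorem \ref{thm4}).
\end{itemize}

Our model is the decision forest of the complexity theory of sampling \citep{Viola,BIL}, from which we borrow the idea of first revealing the frequently read bits. The main obstacle is adaptivity, meaning that the address of a bit may depend on the bits already seen. Adaptivity can reduce sampling costs exponentially \citep{AGMRS}; see also \citet{BKMO}. We show that, in the bounds considered here, it is worth at most logarithmic factors.

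Section \ref{sec:back} fixes the notation and the model. Section \ref{sec:cost} states a general lower bound and a general construction, which Section \ref{sec:ex} applies to obtain the four theorems. Section \ref{sec:prac} discusses their scope and Section \ref{sec:conc} concludes. The proofs are in the Appendices.

\section{Background}\label{sec:back}

\subsection{Isotropic Gaussian Random Fields on the Sphere}

Let $d\ge2$ and $\lambda=(d-1)/2$. Denote by $\sigma$ the uniform probability measure on $\Sd$, by $\vartheta$ the geodesic distance, and by $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ the inner product and norm of $L^2(\sigma)$. For a random field $Y$, put $\nn{Y}_p=(\E\|Y\|^p)^{1/p}$. The letters $c$ and $C$ denote positive constants that may change from line to line.

The target $Z$ is a centered isotropic Gaussian field of unit variance. By \citet{Schoenberg}, its covariance is
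\[
K(\vartheta)=\sum_{n\ge0}b_{n,d}\,G_n^\lambda(\cos\vartheta),\qquad b_{n,d}\ge0,
\]
where $G_n^\lambda$ are the Gegenbauer polynomials. Correspondingly, $Z=\sum_n Z_n$ with independent components. The component $Z_n$ lies in the space $\Hn$ of spherical harmonics of degree $n$, of dimension
\[
D_n=\frac{2n+d-1}{d-1}\binom{n+d-2}{n}.
\]
Its variance at every point is $v_{n,d}=b_{n,d}G_n^\lambda(1)$, and its covariance operator is $v_{n,d}/D_n$ times the projection onto $\Hn$. The covariances valid on all spheres are
\begin{equation}\label{allspheres}
K(\vartheta)=\sum_{n\ge0}c_n\cos^n\vartheta,\qquad c_n\ge0,\quad \sum_nc_n=1.
\end{equation}

We use two known inequalities for $F\in\Hn$. The first is a case of the sharp Sobolev inequality on the sphere \citep{Lieb,Beckner93}:
\begin{equation}\label{beckner}
\|F\|_{L^{2/(1-u)}}^2\le\|F\|^2\prod_{l=0}^{n-1}\frac{1+2l/d+u}{1+2l/d-u},\qquad 0<u<1.
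\end{equation}
For $u=1/2$ it gives $\|F\|_{L^4}^2\le3^n\|F\|^2$. The second is due to \citet{Sogge}:
\begin{equation}\label{sogge}
\|F\|_{L^p}\le C_d\,n^{1/p}\|F\|,\qquad p=\frac{2(d+1)}{d-1},\quad n\ge1.
\end{equation}

\subsection{Pointwise Algorithms}

A \emph{table} is a family $\xi=(\xi_j)_{j\in J}$ of independent symmetric signs, where $J$ is finite but arbitrarily large. A \emph{decision tree} reads distinct entries one at a time, and uses the values seen so far to choose the next address or to stop. The addresses and values read form its \emph{transcript}.

A \emph{pointwise algorithm} assigns a decision tree to each location $x$, and returns a value $\tZ(x)$ that is a function of $x$ and of the transcript. All dependence on $x$ is measurable. If $Q(x,\xi)\subset J$ is the set of entries read, the \emph{cost} and the \emph{error} are
\[
\E\int|Q(x,\xi)|\dd\sigma(x)\qquad\text{and}\qquad W(\tZ,Z)=\inf\nn{\tZ-Z}_2,
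\]
the infimum being over all couplings. Deterministic calculations are free. We write $\Err(t)$ for the infimum of the error over all pointwise algorithms of cost at most $t$ on $\Sd$. The zero field shows that $\Err(t)\le1$.

The same definitions apply to a finite set of locations, with $\sigma$ replaced by the uniform measure on that set. The algorithm may then be designed for this particular set.

For instance, the turning arcs with $L$ waves and $w$ bits per scalar variate have cost $\mathcal{O}(Ldw)$. A localized expansion costs $w$ times the mean number of terms that do not vanish at a location.

\section{The Cost of Pointwise Simulation}\label{sec:cost}

\subsection{A Lower Bound for All Algorithms}

In this subsection, $\sigma$ is the uniform measure on the sphere or on a finite set. For a finite-dimensional space $V$ of continuous functions, define
\[
\Lambda_V(\eta)=\sup\Big\{\int_AF^2\dd\sigma:\ F\in V,\ \|F\|=1,\ \sigma(A)\le\eta\Big\}.
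\]
A small value of $\Lambda_V(\eta)$ is an uncertainty principle for $V$.

\begin{proposition}\label{prop1}
Let $U$ be a centered Gaussian element of $V$ with $\E U(x)^2=1$ for all $x$ and $\E\langle U,F\rangle^2\le\rho\|F\|^2$ for all $F$. Let $\tZ$ be the output of a pointwise algorithm of cost at most $t$, where $t\ge1$. Then, for every coupling and all $\delta,\eta\in\,]0,1/2]$,
\begin{equation}\label{main}
\E\langle\tZ,U\rangle\le\theta\,\nn{\tZ}_2,\qquad
\theta=C\bigg\{\ell\Big(\delta+\sqrt{\Lambda_V(\eta)}\Big)+\frac1{\delta^2}\sqrt{\frac{\rho\,t\,\ell}{\eta}}\bigg\},
\end{equation}
where $\ell=\log\{t/(\delta\eta)\}$ and $C$ is an absolute constant.
\end{proposition}

The proof is in Appendix \ref{appA}. On the sphere we take $U=Z_n/\sqrt{v_{n,d}}$ and $\rho=1/D_n$. The proposition then says that, if harmonics of degree $n$ cannot concentrate on sets of measure $\eta$, an algorithm of cost well below $\eta D_n$ misses this degree altogether.

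To pass to errors, suppose that \eqref{main} holds with a common $\theta$ for the nonzero components $Z_n$, normalized as above, with $n$ in a finite set $I$. Then
\begin{equation}\label{error}
W(\tZ,Z)^2\ge\sum_{n\in I}v_{n,d}-4\theta\sqrt{|I|}.
\end{equation}
This is trivial if $\nn{\tZ}_2>2$. Otherwise, with $Z_I=\sum_{n\in I}Z_n$, take expectations in $\|Z-\tZ\|^2\ge2\langle Z-\tZ,Z_I\rangle-\|Z_I\|^2$ and use $\sum_{n\in I}\sqrt{v_{n,d}}\le\sqrt{|I|}$.

\subsection{Simulation by Localized Waves}

The upper bounds keep the form of the turning arcs, a normalized sum of randomly oriented waves. The difference is that each wave is switched off outside a small set.

\begin{proposition}\label{prop2}
Let $V\subset L^2(\sigma)$ have dimension $D$ and let $\varepsilon\in\,]0,1/2]$. Let $\varphi$ be a random function and $A$ a random set such that, almost surely,
\[
\|\varphi\|=1,\qquad \operatorname{dist}(\varphi,V)\le\varepsilon,\qquad\|\varphi1_{A^c}\|\le\varepsilon,\qquad\sigma(A)\le\eta.
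\]
Let $Y$ be the centered Gaussian field with covariance $\E\{\varphi(x)\varphi(y)\}$, and put $L=\lceil D/\varepsilon^2\rceil$. There are fixed realizations $(\varphi_i,A_i)$ and independent rounded normal variables $\tilde g_i$ such that
\[
\widetilde Y(x)=\frac1{\sqrt L}\sum_{i=1}^L\tilde g_i\,\varphi_i(x)\,1_{A_i}(x)
\]
satisfies $W(\widetilde Y,Y)\le5\varepsilon$ and has cost at most $C\eta D\varepsilon^{-2}\log(1/\varepsilon)$, with $C$ absolute.
\end{proposition}

The proof, in Appendix \ref{appB}, is a variant of Maurey's empirical method. The same product $\eta D$ governs both propositions.

\section{Examples}\label{sec:ex}

\subsection{Example 1: Chentsov and exponential covariances in high dimension}

For $\alpha>0$, define
\[
\Phi(\alpha)=(1+\alpha)\log(1+\alpha)-\alpha\log\alpha,\qquad\psi(\alpha)=\Phi(\alpha)-\log(1+2\alpha).
\]
With $y=1/(1+2\alpha)$, one has $\psi'(\alpha)=2(\operatorname{artanh}y-y)>0$. Thus $\psi$ increases from $\psi(0+)=0$ to $\psi(\infty)=\log(e/2)$.

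\begin{theorem}\label{thm1}
Let $K(\vartheta)=1-2\vartheta/\pi$, or $K(\vartheta)=e^{-\nu\vartheta}$ with $\nu>0$ fixed.
\begin{enumerate}
\item[(1)] If $0<\tau<\log(e/2)$ and $\psi(\alpha)=\tau$, then
\[
\lim_{d\to\infty}\sqrt d\;\Err(e^{\tau d})^2=|K'(0)|\sqrt{\frac{2}{\pi\alpha(1+\alpha)}}.
\]
\item[(2)] If $\tau>\log(e/2)$, there is $c>0$ such that $\Err(e^{\tau d})\le e^{-cd}$ for all large $d$.
\end{enumerate}
In particular, if $\varepsilon_d=o(d^{-1/4})$ and $\log(1/\varepsilon_d)=o(d)$, the least cost of reaching the error $\varepsilon_d$ is $(e/2)^{d+o(d)}$.
\end{theorem}

The proof is in Appendix \ref{appC}. It uses the closed-form coefficients obtained by \citet{AEL}. To leading exponential order, there are $e^{d\Phi(\alpha)}$ harmonics of degree at most $\alpha d$, and their combinations can concentrate on a fraction $(1+2\alpha)^{-d}$ of the sphere. The product stays below $(e/2)^d$ as $\alpha\to\infty$, which explains the threshold. The same two quantities appear in the bound of \citet{KL} for spherical codes, and $\log(e/2)$ is the constant in the entropic uncertainty principle \citep{Beckner75}. The optimal waves are $\sinh(\kappa\,\omega^\top x)$ and $\cosh(\kappa\,\omega^\top x)$, restricted to two polar caps.

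\subsection{Example 2: Covariances valid on all spheres}

\begin{theorem}\label{thm2}
Let $K$ be as in \eqref{allspheres}, and let $\beta>0$ not be an integer. Then
\[
\lim_{d\to\infty}\Err(d^\beta)^2=\sum_{n>\beta}c_n.
\]
The limit is attained by the spherical harmonic expansion truncated at degree $\lfloor\beta\rfloor$.
\end{theorem}

For the Chentsov covariance this limit is of order $\beta^{-1/2}$. The exponent of $d$ needed for a small fixed error $\varepsilon$ is therefore of order $\varepsilon^{-4}$. The obstruction persists for finitely many locations known in advance.

\begin{theorem}\label{thm3}
Let $K$ be as in \eqref{allspheres}, with $c_n>0$ for infinitely many $n$, and let $0<\gamma<1$. There is $\varepsilon>0$ with the following property. For every large $N$, there are $d\le N^\gamma$ and $N$ locations on $\Sd$ on which every pointwise algorithm with error at most $\varepsilon$ has cost greater than $N^{1-\gamma}$.
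\end{theorem}

On any $N$ locations, multiplying rounded normal variables by a precomputed Cholesky factor gives error $\varepsilon$ at cost $\mathcal{O}(N\log(1/\varepsilon))$. The exponent $1$ is thus the exact worst-case exponent. Both theorems are proved in Appendix \ref{appD}.

\subsection{Example 3: Random spherical harmonics in fixed dimension}

\begin{theorem}\label{thm4}
Fix $d\ge2$ and let $K(\vartheta)=G_n^\lambda(\cos\vartheta)/G_n^\lambda(1)$, $n\ge2$.
\begin{enumerate}
\item[(1)] As $n\to\infty$, $\Err\big(n^{(d-1)/2}(\log n)^{-d-12}\big)\to1$.
\item[(2)] For $\varepsilon\in\,]0,1/2]$, the error $\varepsilon$ is reached at cost at most $C_d\,\varepsilon^{-d-1}\log(1/\varepsilon)\,n^{(d-1)/2}$.
\end{enumerate}
\end{theorem}

The proof is in Appendix \ref{appE}. For comparison, suppose that an algorithm reads the same $t$ entries at all locations, as the turning arcs do. By \eqref{entropy} below, its squared error is at least $1-2t\log2/D_n$, so it needs $t$ of order $n^{d-1}$. On $\mathbb{S}^2$, localization lowers the cost from $n$ to $\sqrt n$, and no pointwise algorithm gains a further power of $n$.

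\section{Practical aspects}\label{sec:prac}

\subsection{Simulation in high dimension}

Tuning the degree distribution or changing the waves cannot remove the curse of dimensionality for the Chentsov covariance. At $d=256$, the leading factor $(e/2)^d$ is about $10^{34}$. This figure is only indicative, since Theorem \ref{thm1} is asymptotic. The theorem concerns the whole sphere, and does not exclude accurate simulation at a few locations or on a low-dimensional section.

\subsection{Preprocessing}

Suppose that $h$ fixed entries, and anything computed from them, are supplied to every location free of charge. In the proof of Proposition \ref{prop1}, it suffices to add them to the $\sigma$-field $\mathcal{G}$, which adds $C\sqrt{\rho h}$ to $\theta$. The last assertion of Theorem \ref{thm1} therefore remains true with $h=e^{Bd}$, for any fixed $B$. Indeed, the lower bound of Appendix \ref{appC} can be applied to degrees above $\alpha'd$ with $\Phi(\alpha')>B$.

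\subsection{Cost and running time}

The lower bounds constrain the running time whenever each location is computed separately from independent variates of bounded precision. They do not constrain the time of methods that share intermediate results between locations, such as fast Fourier transforms.

The upper bounds count the bits of the waves that are active at a location. They include neither the storage of the waves nor the search for the active ones. The orientations are chosen once and then fixed, so the output is only approximately isotropic.

\section{Conclusions}\label{sec:conc}

For the models considered here, an uncertainty principle determines how much randomness must be consulted at each location. Nonlinear and adaptive algorithms do no better, at the level of exponents, than sums of localized waves. This yields the threshold $(e/2)^d$ for the Chentsov and exponential covariances, nearly quadratic total cost on some finite sets in high dimension, and a square-root law for random spherical harmonics. It remains to be seen whether the optimal costs can also be attained as running times.

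\appendix
\section*{Appendices}

\section{Proof of Proposition \ref{prop1}}\label{appA}

For a function $H$ of the table, let $\partial_jH$ be half the difference between its values at $\xi_j=1$ and $\xi_j=-1$. The operator $\Delta=\sum_j\xi_j\partial_j$ multiplies the Walsh function $\xi_S=\prod_{j\in S}\xi_j$ by $|S|$.

The next lemma handles adaptivity. It is related to the revealment inequality of \citet{SS}, which contains a factor equal to the Walsh degree. That factor could be as large as the cost itself. The operator $\Delta^{-1}$ removes it.

\begin{lemma}\label{tree}
Consider a decision tree with transcript $\mathcal{T}$ and set of read entries $Q$. If $\E H=0$, then
\[
\E\big\{\E(H\mid\mathcal{T})^2\big\}\le2\,\E\sum_{j\in Q}\partial_jH\;\partial_jH^*,
\]
both for $H^*=\Delta^{-1}H$ and for $H^*=H$.
\end{lemma}

\begin{proof}
Fix an ordering $\prec$ of $J$, unrelated to the tree, and put $m_j=\E(\partial_jH\mid\xi_i,\,i\prec j)$. Then $H=\sum_j\xi_jm_j$ and
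\[
\E H^2=\sum_j\E m_j^2=\E\sum_j(2m_j\partial_jH-m_j^2).
\]
Let $M=\sum_{j\notin Q}\xi_jm_j$. Given $\mathcal{T}$, the set $Q$ is fixed and the other entries are independent symmetric signs. Hence $\E(M\mid\mathcal{T})=0$, the terms of $M$ are conditionally orthogonal, and $\E(H\xi_jm_j\mid\mathcal{T})=\E(m_j\partial_jH\mid\mathcal{T})$ for $j\notin Q$. It follows that
\begin{align*}
\E\big\{\E(H\mid\mathcal{T})^2\big\}\le\E(H-M)^2&=\E H^2-\E\sum_{j\notin Q}(2m_j\partial_jH-m_j^2)\\
&=\E\sum_{j\in Q}(2m_j\partial_jH-m_j^2).
\end{align*}
Each summand is at most $(\partial_jH)^2$, which settles the case $H^*=H$.

For the other case, drop $-m_j^2$ and average over all orderings. If $H=\sum_S\hat H_S\xi_S$, then $m_j$ is the sum of $\hat H_S\xi_{S\setminus\{j\}}$ over the sets $S$ whose last element is $j$. Its average is $\sum_{S\ni j}|S|^{-1}\hat H_S\xi_{S\setminus\{j\}}=\partial_j\Delta^{-1}H$.
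\end{proof}

We turn to the proposition. We may assume that $\nn{\tZ}_2=1$ and, by drawing $\xi$ conditionally on $\tZ$, that $U$ is coupled with the table.

\medskip\noindent\emph{Step 1: bounding the depth.}
Let $T=\lceil t/\delta^4\rceil$. Stop every tree after $T$ readings, and return $0$ if it has not finished. Call the new output $f$, so that $\nn f_2\le1$. By Markov's inequality, the affected pairs $(x,\xi)$ have measure at most $\delta^4$. Since $\E U(x)^4=3$, H\"older's inequality gives
\begin{equation}\label{step1}
\E\langle\tZ-f,U\rangle\le3^{1/4}\delta.
\end{equation}
From now on, $Q$ refers to the stopped trees. Put $F=\E(U\mid\xi)$. It takes values in $V$ and satisfies $\nn F_2\le1$, $\nn F_4\le3^{1/4}$ and $\E\langle f,U\rangle=\E\langle f,F\rangle$.

\medskip\noindent\emph{Step 2: revealing the frequently read entries.}
Let $A_j(\xi)=\{x:j\in Q(x,\xi)\}$. This set does not depend on $\xi_j$, because the decision to read an entry precedes its reading. For every $\xi$, one has $\sum_j\sigma(A_j)\le T$.

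Let $R=\lceil2\eta^{-1}\log\{T/(\eta\delta^2)\}\rceil\le C\ell/\eta$. For locations $x_1,\dots,x_R$, define
\[
B_j=\{\sigma(A_j)>\eta\text{ and }x_1,\dots,x_R\notin A_j\},\qquad B=\sum_j1_{B_j}\le T/\eta.
\]
If the locations are drawn independently from $\sigma$, the mean of $B$ is at most $(T/\eta)e^{-\eta R}$. We can therefore fix them so that
\begin{equation}\label{bad}
\E B^2\le(T/\eta)^2e^{-\eta R}\le\delta^4.
\end{equation}

Let $\mathcal{G}$ be generated by the transcripts at $x_1,\dots,x_R$. Its atoms are at most $2^{RT}$ subcubes. Put $F_0=\E(U\mid\mathcal{G})$. On an atom of probability $p$, write $F_0=r\phi$ with $r\ge0$ and $\|\phi\|=1$. Jensen's inequality gives $p\,e^{sr}\le\E e^{s\langle U,\phi\rangle}\le e^{\rho s^2/2}$ for all $s>0$, whence $r^2\le2\rho\log(1/p)$. Averaging,
\begin{equation}\label{entropy}
\nn{F_0}_2^2\le2\rho\log(\text{number of atoms})\le\frac{C\rho\,t\,\ell}{\delta^4\eta}.
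\end{equation}

\medskip\noindent\emph{Step 3: a dyadic decomposition.}
On an atom of $\mathcal{G}$, call \emph{free} the entries not read at $x_1,\dots,x_R$. They are independent symmetric signs. Let $\Delta$ and $P_s=e^{-s\Delta}$ act on the free entries of each atom. The operators $P_s$ are self-adjoint and Markov. They preserve $V$-valued functions and contract $\nn\cdot_2$ and $\nn\cdot_4$.

On each atom, $f(x)$ is computed by a tree that reads the free entries of $Q(x,\xi)$. Its Walsh degree is at most $T$, so $\nn{f-P_sf}_2\le sT$. With $k_0=\lceil\log_2(T/\delta)\rceil\le C\ell$ and $s_0=2^{-k_0}$, self-adjointness gives
\begin{equation}\label{step3}
\E\langle f,F-P_{s_0}F\rangle\le\delta.
\end{equation}
Moreover, $P_{s_0}F=F_0+\sum_{k=0}^{k_0}H_k$, where $H_0=H_0^*=P_1F-F_0$ and, for $k\ge1$ and $s=2^{-k}$,
\[
H_k=(P_s-P_{2s})F,\qquad H_k^*=\Delta^{-1}H_k=\int_s^{2s}P_u(F-F_0)\dd u.
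\]
All these functions are $V$-valued, have zero mean on every atom, and have $\nn\cdot_4$ norm at most $2\cdot3^{1/4}$. For $r\ge1$, one has $re^{-2sr}\le1/s$ and $(1-e^{-sr})^2/r\le s$. The Walsh expansion therefore gives, for every $k\ge0$ and $s=2^{-k}$,
\begin{equation}\label{energy}
\E\sum_{j\text{ free}}\|\partial_jH_k\|^2\le\frac1s,\qquad\E\sum_{j\text{ free}}\|\partial_jH_k^*\|^2\le s.
\end{equation}

\medskip\noindent\emph{Step 4: using the uncertainty principle.}
Apply Lemma \ref{tree} on each atom and at each location. Since $f(x)$ is a function of the transcript, the Cauchy--Schwarz inequality yields
\[
\big(\E\langle f,H_k\rangle\big)^2\le2\,\E\sum_{j\text{ free}}\int_{A_j(\xi)}\partial_jH_k\;\partial_jH_k^*\dd\sigma.
\]
Both derivatives belong to $V$. If $\sigma(A_j)\le\eta$, the integral is at most $\Lambda_V(\eta)\|\partial_jH_k\|\,\|\partial_jH_k^*\|$. By \eqref{energy}, the expected sum of these terms is at most $\Lambda_V(\eta)$.

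For any other free entry, $B_j$ occurs. This event does not depend on $\xi_j$, so $\E(1_{B_j}\|\partial_jH\|^2)\le\E(1_{B_j}\|H\|^2)$ for every $H$. By \eqref{bad}, the expected sum of the remaining terms is at most
\[
\big\{\E(B\|H_k\|^2)\,\E(B\|H_k^*\|^2)\big\}^{1/2}\le(\E B^2)^{1/2}\,\nn{H_k}_4\,\nn{H_k^*}_4\le4\sqrt3\,\delta^2.
\]
Hence $\E\langle f,H_k\rangle\le C\{\delta+\sqrt{\Lambda_V(\eta)}\}$. Summing over $k$, and using \eqref{step1}, \eqref{entropy} and \eqref{step3}, proves \eqref{main}. \qed

\section{Proof of Proposition \ref{prop2}}\label{appB}

Let $\Pi$ be the projection onto $V$ and $\Sigma=\E(\Pi\varphi\otimes\Pi\varphi)$, the covariance operator of $\Pi Y$. Work in the range of $\Sigma$ and put $X=\Sigma^{-1/2}\Pi\varphi$. Then $\E(X\otimes X)=\mathrm{Id}$ and $\E\|X\|^2\le D$. For independent copies $(\varphi_i,A_i)$, let $S=L^{-1}\sum_iX_i\otimes X_i$.

Given these copies, the field $Y_1=L^{-1/2}\sum_ig_i\Pi\varphi_i$, with independent standard normal $g_i$, has covariance $\Sigma^{1/2}S\Sigma^{1/2}$. Realize $\Pi Y$ and $Y_1$ as $\Sigma^{1/2}g$ and $\Sigma^{1/2}S^{1/2}g$ for the same standard normal vector $g$. Then
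\[
W(Y_1,\Pi Y)^2\le\operatorname{tr}\{\Sigma(S^{1/2}-\mathrm{Id})^2\}\le\operatorname{tr}\{\Sigma(S-\mathrm{Id})^2\}.
\]
The mean of the right-hand side is at most $L^{-1}\E(\|X\|^2\|\Pi\varphi\|^2)\le D/L\le\varepsilon^2$. Fix realizations for which $W(Y_1,\Pi Y)\le\varepsilon$.

Divide the real line into $2^w$ intervals of equal normal probability, and let $\tilde g_i$ be the conditional mean of $g_i$ given its interval. It can be generated from $w$ signs. The rounding error is centered, with variance $\mathcal{O}(2^{-w})$ \citep{Giles}, which is at most $\varepsilon^2$ for some $w\le C\log(1/\varepsilon)$.

Each of the following replacements changes the field by at most $\varepsilon$ in $\nn\cdot_2$: $Y$ by $\Pi Y$, $\Pi\varphi_i$ by $\varphi_i$, $\varphi_i$ by $\varphi_i1_{A_i}$, and $g_i$ by $\tilde g_i$. For the last three, this is because the summands are independent and centered. Thus $W(\widetilde Y,Y)\le5\varepsilon$. The cost is $w\sum_i\sigma(A_i)\le wL\eta$. \qed

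\medskip
The same rounding, applied to an orthogonal expansion, simulates any centered Gaussian field $Y$ with $\nn Y_2\le1$ in a space of dimension $D$, with error $\varepsilon$ and cost $CD\log(1/\varepsilon)$. We call this \emph{direct simulation}.

\section{Proof of Theorem \ref{thm1}}\label{appC}

Let $q_n$ equal $q_{\rm odd}$ or $q_{\rm even}$ according to the parity of $n$. For the exponential covariance, put
\[
q_{\rm odd}=\frac{\nu e^{-\pi\nu/2}\cosh(\pi\nu/2)}{2\pi},\qquad q_{\rm even}=\frac{\nu e^{-\pi\nu/2}\sinh(\pi\nu/2)}{2\pi}.
\]
For the Chentsov covariance, put $\nu=0$, $q_{\rm odd}=\pi^{-2}$ and $q_{\rm even}=0$. In both cases, $2\pi(q_{\rm odd}+q_{\rm even})=|K'(0)|$. \citet[Appendix D]{AEL} show that \eqref{allspheres} holds and that, for $n\ge1$,
\begin{align}
c_n&=q_n\frac{2^n}{n!}\Big|\Gamma\Big(\frac{n+i\nu}2\Big)\Big|^2,\label{taylor}\\
b_{n,d}&=q_n(n+\lambda)\,\Gamma(\lambda)\,\Gamma(\lambda+1)\frac{|\Gamma(\frac{n+i\nu}2)|^2}{|\Gamma(\lambda+1+\frac{n+i\nu}2)|^2}.\label{bnd}
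\end{align}

\subsection{The lower bound}

Let $\tau=\psi(\alpha)$, fix $\alpha<\alpha'<\alpha''$, and let $I$ be the set of integers in $[\alpha'd,\alpha''d]$. Multiply \eqref{bnd} by $G_n^\lambda(1)=\Gamma(n+2\lambda)/\{n!\,\Gamma(2\lambda)\}$. The duplication formula and $\Gamma(y+z)/\Gamma(y)\sim y^z$ give, uniformly on $I$,
\[
v_{n,d}=\{1+o(1)\}\,8q_n\sqrt{\pi\lambda}\,\frac{n+\lambda}{\{n(n+2\lambda)\}^{3/2}}.
\]
The last fraction is the derivative in $n$ of $-\{n(n+2\lambda)\}^{-1/2}$. Hence
\begin{equation}\label{window}
\sqrt d\sum_{n\in I}v_{n,d}\longrightarrow|K'(0)|\sqrt{\frac2\pi}\bigg\{\frac1{\sqrt{\alpha'(1+\alpha')}}-\frac1{\sqrt{\alpha''(1+\alpha'')}}\bigg\}.
\end{equation}

Choose $u\in\,]0,1/2]$ with $3u^2\le\psi(\alpha')-\tau$. For $0\le y\le1/2$, one has $\log\frac{1+y}{1-y}\le2y+y^3$. Apply this with $y=u/(1+2l/d)$ and compare sums with integrals. The logarithm of the product in \eqref{beckner} is then at most
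\[
ud\log(1+2n/d)+u^3d/4+2.
\]
For $\eta=(1+2n/d)^{-d}e^{-u^2d}$, H\"older's inequality $\int_AF^2\dd\sigma\le\sigma(A)^u\|F\|_{L^{2/(1-u)}}^2$ gives
\[
\Lambda_{\Hn}(\eta)\le e^{2-3u^3d/4}.
\]
By Stirling's formula, $\log D_n=d\,\Phi(n/d)+\mathcal{O}(\log d)$ uniformly on $I$. With $t=e^{\tau d}$,
\[
\frac t{\eta D_n}=e^{d\{\tau-\psi(n/d)+u^2\}+\mathcal{O}(\log d)}\le e^{-2u^2d+\mathcal{O}(\log d)}.
\]
Take $\delta=e^{-u^2d/4}$ in Proposition \ref{prop1}. As $\ell=\mathcal{O}(d)$, we obtain $\theta\le e^{-cd}$ for all $n\in I$ and large $d$. Combine \eqref{error} with \eqref{window}, then let $\alpha'\downarrow\alpha$ and $\alpha''\uparrow\infty$. This proves the lower bound in part (1).

\subsection{A mixture of hyperbolic waves}

The Macdonald function $\Kb(a)=\int_0^\infty e^{-a\cosh s}\cos(\nu s)\dd s$ is integrable on $]0,\infty[$ and is equivalent to $\sqrt{\pi/(2a)}\,e^{-a}$ at infinity. Its Mellin transform \citep[formula 10.43.19]{NIST} turns \eqref{taylor} into
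\[
c_n=\frac{4q_n}{n!}\int_0^\infty a^{n-1}\Kb(a)\dd a,\qquad n\ge1.
\]
For $a_0\ge1$, write $K=K^{\rm lo}+K^{\rm hi}$ with
\[
K^{\rm hi}(\vartheta)=4\int_{a_0}^\infty\big\{q_{\rm odd}\sinh(a\cos\vartheta)+q_{\rm even}\cosh(a\cos\vartheta)\big\}\Kb(a)\frac{\mathrm{d}a}a.
\]
We fix $a_0$, independently of $d$, so that $\Kb>0$ on $[a_0,\infty[$ and
\begin{equation}\label{low}
K^{\rm lo}(\vartheta)=\sum_nc_n^{\rm lo}\cos^n\vartheta,\qquad0\le c_n^{\rm lo}\le Ca_0^n/n!.
\end{equation}
To see that this is possible, choose $a_1\ge1$ beyond which $\Kb>0$. The integral $\int_0^{a_0}a^{n-1}\Kb(a)\dd a$ increases with $a_0\ge a_1$. It is positive at $a_0=2a_1$ for all large $n$, and has a positive limit for each of the finitely many other $n\ge1$. Finally, $c_0^{\rm lo}$ vanishes in the Chentsov case and tends to $e^{-\pi\nu/2}$ in the exponential case.

Let $g$ be standard normal in $\mathbb{R}^{d+1}$, with law $\mathbb{P}_g$, and let $\chi$ be $\sinh$ or $\cosh$. The Gaussian moment generating function gives
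\[
\E\{\chi(\sqrt a\,g^\top x)\,\chi(\sqrt a\,g^\top y)\}=e^a\chi(a\,x^\top y).
\]
This is the identity behind the positive random features of \citet{Performer}. Let $\varphi$ be the function $x\mapsto\chi(\sqrt a\,g^\top x)$ divided by its norm. Then $K^{\rm hi}\{\vartheta(x,y)\}=\int\varphi(x)\varphi(y)\dd\mu$, where
\[
\mu(\chi,\mathrm{d}a,\mathrm{d}g)=4q_\chi\,\Kb(a)\,e^{-a}\,\|\chi(\sqrt a\,g^\top\cdot)\|^2\,\frac{\mathrm{d}a}a\,\mathbb{P}_g(\mathrm{d}g),\qquad a>a_0,
\]
with $q_{\sinh}=q_{\rm odd}$ and $q_{\cosh}=q_{\rm even}$. This measure has mass at most $1$. Its marginal density in $(\chi,a)$ is $4q_\chi\Kb(a)\chi(a)/a$, which does not depend on $d$. Thus
\begin{equation}\label{taila}
\mu(a>r)\sim|K'(0)|\sqrt{2/(\pi r)},\qquad r\to\infty.
\end{equation}

Put $\kappa=\sqrt a\,|g|$ and $\omega=g/|g|$, and define the \emph{scale} $z>1$ of the wave by
\[
z\sqrt{z^2-1}=2\kappa/d.
\]
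If $a\le rd$ and $|g|^2\le(1+4r)d$, then $z^2\le1+4r$. Given $(\chi,a)$, rotation invariance shows that $|g|$ has the same law under $\mu$ as under the following density with respect to $\mathbb{P}_g$:
\[
\frac{\chi(\sqrt a\,g_1)^2}{e^a\chi(a)}\le3e^{-2a}\cosh(2\sqrt a\,g_1).
\]
The law of $|g|^2$ is therefore bounded by three times a noncentral chi-square law with mean $d+4a$ and variance $2d+16a$. By Chebyshev's inequality, for $0<r'<r$,
\[
\mu(z^2>1+4r)\le\mu(a>r'd)+\frac{3(1+8r')}{8(r-r')^2d}.
\]
First take $r=\alpha'(1+\alpha')$, let $d\to\infty$ and then $r'\uparrow r$. Next take $1+4r=e^{2d}$ and $r'=r/2$. With \eqref{taila}, this gives, for any $\alpha'>0$,
\begin{equation}\label{tailz}
\limsup_{d\to\infty}\sqrt d\,\mu(z>1+2\alpha')\le|K'(0)|\sqrt{\frac2{\pi\alpha'(1+\alpha')}},\qquad\mu(z>e^d)=\mathcal{O}(e^{-d}).
\end{equation}

\subsection{Localization in degree and in space}

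\begin{lemma}\label{local}
Let $0<\gamma\le1$ and $d\ge1/\gamma$, and let $\varphi$ be a normalized wave with pole $\omega$ and scale $z$.
\begin{enumerate}
\item[(1)] The degrees $n$ with $1+2n/d>(1+\gamma)^2z$ contribute at most $e^{2-\gamma^2d/2}$ to $\|\varphi\|^2$.
\item[(2)] The set $\{x:\sin\vartheta(\omega,x)>(1+\gamma)^2/z\}$ contributes at most $4\gamma^{-1}(1+\gamma)^{2-2\gamma d}$ to $\|\varphi\|^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Gegenbauer's expansion reads
\[
e^{\kappa r}=\Gamma(\lambda)(2/\kappa)^\lambda\sum_n(n+\lambda)I_{n+\lambda}(\kappa)\,G_n^\lambda(r),
\]
where $I_m$ is the modified Bessel function. The squared norms of the components of $\varphi$ are thus proportional to $w_n=D_nI_{n+\lambda}(\kappa)^2$, for $n$ of one parity. We use $D_{n+1}/D_n\le1+d/n$ and the bound of \citet{Amos},
\[
\frac{I_{m+1}(\kappa)}{I_m(\kappa)}\le\frac\kappa{m+\frac12+\sqrt{\kappa^2+(m+\frac12)^2}},\qquad m\ge0.
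\]
If $y=1+2n/d\ge(1+\gamma)z$, these give
\[
\frac12\log\frac{w_{n+1}}{w_n}\le\operatorname{artanh}\frac1y-\operatorname{arsinh}\frac y{z\sqrt{z^2-1}}\le\operatorname{artanh}\frac1y-\operatorname{artanh}\frac1z\le-\frac\gamma{2z}.
\]
Let $k$ be the largest even integer not exceeding $\gamma zd/2$. For each degree $n$ in the statement, $1+2(n-k)/d\ge(1+\gamma)z$. Hence $w_n\le e^{-\gamma k/z}w_{n-k}\le e^{2-\gamma^2d/2}w_{n-k}$, and it remains to sum over $n$.

(2) We may assume that $z>(1+\gamma)^2$. Define $\vartheta_i\in\,]0,\pi/2[$ by $\sin\vartheta_i=(1+\gamma)^i/z$, for $i=0,1,2$. By symmetry, it suffices to consider the unnormalized density $p(\vartheta)=\chi(\kappa\cos\vartheta)^2\sin^{d-1}\vartheta$ on $[0,\pi/2]$. If $\chi=\cosh$, replace it by $\exp$, which changes ratios of integrals by a factor at most $4$. Since $2\kappa=dz^2\cos\vartheta_0$, in both cases
\[
(\log p)'(\vartheta)\le d\cot\vartheta-2\kappa\sin\vartheta\le d\cot\vartheta\,(1-z^2\sin^2\vartheta),\qquad\vartheta\ge\vartheta_0.
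\]
So $p$ decreases beyond $\vartheta_0$, and $p(\vartheta)\sin^{2\gamma d}\vartheta$ decreases beyond $\vartheta_1$. The first fact gives $\int_{\vartheta_0}^{\vartheta_1}p\ge p(\vartheta_1)\gamma/z$. The second gives
\[
\int_{\vartheta_2}^{\pi/2}p\le p(\vartheta_1)(1+\gamma)^{2-2\gamma d}\int_{\vartheta_2}^{\pi/2}\frac{\sin^2\vartheta_1}{\sin^2\vartheta}\dd\vartheta\le\frac{p(\vartheta_1)(1+\gamma)^{2-2\gamma d}}z.\qedhere
\]
\end{proof}

\subsection{The upper bounds}

The harmonics of degree at most $\alpha d$ span a space of dimension at most $2\binom{\lfloor\alpha d\rfloor+d}d\le2e^{d\Phi(\alpha)}$. Also, $\sigma\{\sin\vartheta(\omega,\cdot)\le r\}\le r^d$, because $\sin^2\vartheta$ has the beta law with parameters $(d/2,1/2)$, which stochastically dominates the one with parameters $(d/2,1)$.

We split $Z$ into independent Gaussian fields and simulate them from disjoint parts of the table. The costs add, and the total error is at most the sum of the errors.

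For $K^{\rm lo}$, choose $\alpha_*>0$ with $\Phi(\alpha_*)<\tau$. By \eqref{low}, the terms with $n>\alpha_*d$ have total variance $\mathcal{O}(e^{-d})$, and we discard them. Direct simulation of the others has exponentially small error and cost $o(e^{\tau d})$.

For $K^{\rm hi}$, fix a small $\gamma>0$ and divide $\mu$ into the classes $(1+\gamma)^i\le z<(1+\gamma)^{i+1}$, $i\ge0$. Define $\alpha_i$ by $1+2\alpha_i=(1+\gamma)^{i+3}$. Let $\varepsilon=e^{-cd}$, with $c\le\gamma$ small enough in terms of $\gamma$. By Lemma \ref{local}, for large $d$ and all $i$, Proposition \ref{prop2} applies to the normalized restriction of $\mu$ to class $i$, with
\[
V=\bigoplus_{n\le\alpha_id}\Hn,\qquad A=\{\sin\vartheta(\omega,\cdot)\le(1+\gamma)^{2-i}\},\qquad\eta=(1+\gamma)^{(2-i)d}.
\]
Here $\eta\dim V\le2e^{d\{\psi(\alpha_i)+5\gamma\}}$. Class $i$ is therefore simulated with error at most $5\varepsilon$ and cost at most
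\[
Cd\,e^{d\{\psi(\alpha_i)+7\gamma\}}.
\]

For part (2), take $7\gamma<\tau-\log(e/2)$ and simulate the $\mathcal{O}(d/\gamma)$ classes that meet $\{z\le e^d\}$. Since $\psi<\log(e/2)$, the total cost is $o(e^{\tau d})$. By \eqref{tailz}, the total error is exponentially small.

For part (1), take $\alpha'<\alpha$ and simulate the classes that meet $\{z\le1+2\alpha'\}$. They satisfy $1+2\alpha_i\le(1+\gamma)^3(1+2\alpha')$, so the total cost is $o(e^{\tau d})$ if $\gamma$ is small enough. The error is at most $\mu(z>1+2\alpha')^{1/2}$ plus an exponentially small term. Apply \eqref{tailz} and let $\alpha'\uparrow\alpha$.

The last assertion of the theorem follows by letting $\tau$ tend to $\log(e/2)$ from each side. \qed

\section{Proofs of Theorems \ref{thm2} and \ref{thm3}}\label{appD}

We first recall why $v_{n,d}\to c_n$ as $d\to\infty$. By the three-term recurrence, $G_n^\lambda(r)/G_n^\lambda(1)$ converges coefficientwise to $r^n$. The coefficients of $r^k$ in this triangular basis thus converge to $1_{\{n=k\}}$. They lie in $[0,1]$, since $\cos^k\vartheta$ is a covariance of unit variance, so dominated convergence applies.

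\subsection{Proof of Theorem \ref{thm2}}

For fixed $n$, one has $D_n\sim d^n/n!$. Direct simulation of $\sum_{n<\beta}Z_n$ with error $1/d$ costs $\mathcal{O}(d^{\lfloor\beta\rfloor}\log d)=o(d^\beta)$. This gives the upper bound.

For the lower bound, \eqref{beckner} with $u=1/2$ gives $\Lambda_{\Hn}(\eta)\le3^n\sqrt\eta$. Take $t=d^\beta$ and $\delta=\eta=d^{-c}$, with $5c<\lceil\beta\rceil-\beta$. For each fixed $n>\beta$, Proposition \ref{prop1} holds with
\[
\theta=\mathcal{O}\big(d^{-c/4}\log d+d^{(5c+\beta-n)/2}\sqrt{\log d}\big)\to0.
\]
Apply \eqref{error} with $I=\{n:\beta<n\le n_1\}$, then let $n_1\to\infty$. \qed

\subsection{Proof of Theorem \ref{thm3}}

Fix $n$ with $c_n>0$ and $2/(n+1)<\gamma$. Put $\varepsilon=\sqrt{c_n}/2$ and $d=\lfloor N^{1/(n+1)}\rfloor$. Then $d\le N^\gamma$, $D_n/N=\mathcal{O}(1/d)$ and, for large $N$, $N^{1-\gamma}\le d^{n-1}$. Let $\sigma_N$ be the empirical measure of $N$ independent uniform points. The suprema below are over $F\in\Hn$ with $\|F\|_{L^2(\sigma)}=1$.

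The squares of an orthonormal basis of $\Hn$ sum to $D_n$ at every point. The matrix Chernoff inequality \citep{Tropp} therefore gives
\begin{equation}\label{gram}
\sup_F\Big|\int F^2\dd\sigma_N-1\Big|\le d^{-1/4},
\end{equation}
except with probability at most $2D_n\exp\{-d^{-1/2}N/(3D_n)\}\to0$. The function $r\mapsto\min(r^2,d^{1/4})$ is $2d^{1/8}$-Lipschitz and vanishes at $0$. Symmetrization and contraction \citep{LT} give
\[
\E\sup_F\Big|\int\min(F^2,d^{1/4})\dd(\sigma_N-\sigma)\Big|\le8d^{1/8}\sqrt{D_n/N}=o(d^{-1/4}).
\]
Fix $N$ distinct locations for which \eqref{gram} holds and the last supremum is at most $d^{-1/4}$. Since $(F^2-d^{1/4})_+\le d^{-1/4}F^4$ and $\int F^4\dd\sigma\le9^n$, subtraction yields
\[
\sup_F\int(F^2-d^{1/4})_+\dd\sigma_N\le(9^n+2)\,d^{-1/4}.
\]

Let $V$ be the restriction of $\Hn$ to these locations. With respect to $\sigma_N$, the last display and \eqref{gram} give $\Lambda_V(d^{-1/2})=\mathcal{O}(d^{-1/4})$. By \eqref{gram}, the restriction of $Z_n/\sqrt{v_{n,d}}$ satisfies the hypothesis of Proposition \ref{prop1} with $\rho=2/D_n$. Taking $t=d^{n-1}$, $\eta=d^{-1/2}$ and $\delta=d^{-1/10}$, we get $\theta=\mathcal{O}(d^{-1/20}\log d)$. By \eqref{error}, every algorithm of cost at most $d^{n-1}$ has squared error at least $c_n-o(1)$, which exceeds $\varepsilon^2$ for large $N$. \qed

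\section{Proof of Theorem \ref{thm4}}\label{appE}

Here $D_n$ is of order $n^{d-1}$. H\"older's inequality and \eqref{sogge} give
\[
\Lambda_{\Hn}(\eta)\le C_d\big(\eta\,n^{(d-1)/2}\big)^{2/(d+1)}.
\]
Take $t=n^{(d-1)/2}(\log n)^{-d-12}$, $\eta=n^{-(d-1)/2}(\log n)^{-d-2}$ and $\delta=(\log n)^{-2}$. The three terms of $\theta$ in \eqref{main} are of order at most $(\log n)^{-1}$, $(\log n)^{-1/(d+1)}$ and $(\log n)^{-1/2}$. Part (1) follows from \eqref{error}.

For part (2), let $\varphi_0\in\Hn$ be the normalized Gaussian beam proportional to $\operatorname{Re}(x_1+ix_2)^n$. The variable $r=1-x_1^2-x_2^2$ has the beta law with parameters $(\lambda,1)$ under $\sigma$, and $(\lambda,n+1)$ under $\varphi_0^2\,\sigma$. Its mean under the latter is at most $\lambda/n$. For $A_0=\{r\le\lambda/(n\varepsilon^2)\}$, it follows that
\[
\|\varphi_01_{A_0^c}\|\le\varepsilon,\qquad\sigma(A_0)\le\{\lambda/(n\varepsilon^2)\}^{(d-1)/2}.
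\]
A uniformly rotated copy of $\varphi_0$ is isotropic, lies in $\Hn$ and has unit variance, so its covariance is $K$. Apply Proposition \ref{prop2} to the uniformly rotated pair $(\varphi_0,A_0)$ with $V=\Hn$, and replace $\varepsilon$ by $\varepsilon/5$. \qed

\begin{thebibliography}{99}
\bibitem[Alegr\'ia et~al.(2020)]{AEL} Alegr\'ia, A., Emery, X. and Lantu\'ejoul, C. (2020). The turning arcs: a computationally efficient algorithm to simulate isotropic vector-valued Gaussian random fields on the $d$-sphere. arXiv:2003.13486.
\bibitem[Alekseev et~al.(2025)]{AGMRS} Alekseev, Y., G\"o\"os, M., Myasnikov, K., Riazanov, A. and Sokolov, D. (2025). Sampling permutations with cell probes is hard. arXiv:2512.02724.
\bibitem[Amos(1974)]{Amos} Amos, D.~E. (1974). Computation of modified Bessel functions and their ratios. \emph{Math. Comp.} 28, 239--251.
\bibitem[Bachmayr and Djurdjevac(2023)]{BD} Bachmayr, M. and Djurdjevac, A. (2023). Multilevel representations of isotropic Gaussian random fields on the sphere. \emph{IMA J. Numer. Anal.} 43.
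\bibitem[Beck et~al.(2012)]{BIL} Beck, C., Impagliazzo, R. and Lovett, S. (2012). Large deviation bounds for decision trees and sampling lower bounds for AC$^0$-circuits. \emph{Proc. 53rd FOCS}.
\bibitem[Beckner(1975)]{Beckner75} Beckner, W. (1975). Inequalities in Fourier analysis. \emph{Ann. of Math.} 102, 159--182.
\bibitem[Beckner(1993)]{Beckner93} Beckner, W. (1993). Sharp Sobolev inequalities on the sphere and the Moser--Trudinger inequality. \emph{Ann. of Math.} 138, 213--242.
\bibitem[Bourguin et~al.(2024)]{BDMT} Bourguin, S., Durastanti, C., Marinucci, D. and Todino, A.~P. (2024). Spherical Poisson waves. \emph{Electron. J. Probab.} 29. arXiv:2203.04721.
\bibitem[Byramji et~al.(2026)]{BKMO} Byramji, F., Kane, D.~M., Morris, J. and Ostuni, A. (2026). On the advantage of adaptivity for sampling with cell probes. arXiv:2605.12873.
\bibitem[Choromanski et~al.(2021)]{Performer} Choromanski, K. et al. (2021). Rethinking attention with Performers. \emph{Proc. ICLR}.
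\bibitem[Giles et~al.(2019)]{Giles} Giles, M.~B., Hefter, M., Mayer, L. and Ritter, K. (2019). Random bit quadrature and approximation of distributions on Hilbert spaces. \emph{Found. Comput. Math.} 19, 205--238.
\bibitem[Greco and Marinucci(2026)]{GM} Greco, G. and Marinucci, D. (2026). Sparsity for isotropic spherical random fields. arXiv:2601.21535.
\bibitem[Hansen et~al.(2015)]{Hansen} Hansen, L.~V., Thorarinsdottir, T.~L., Ovcharov, E., Gneiting, T. and Richards, D. (2015). Gaussian random particles with flexible Hausdorff dimension. \emph{Adv. Appl. Probab.} 47, 307--327.
\bibitem[Kabatiansky and Levenshtein(1978)]{KL} Kabatiansky, G.~A. and Levenshtein, V.~I. (1978). Bounds for packings on a sphere and in space. \emph{Probl. Inf. Transm.} 14, 1--17.
\bibitem[Lang and Schwab(2015)]{LS} Lang, A. and Schwab, C. (2015). Isotropic Gaussian random fields on the sphere: regularity, fast simulation and stochastic partial differential equations. \emph{Ann. Appl. Probab.} 25, 3047--3094.
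\bibitem[Ledoux and Talagrand(1991)]{LT} Ledoux, M. and Talagrand, M. (1991). \emph{Probability in Banach Spaces}. Springer.
\bibitem[Lieb(1983)]{Lieb} Lieb, E.~H. (1983). Sharp constants in the Hardy--Littlewood--Sobolev and related inequalities. \emph{Ann. of Math.} 118, 349--374.
\bibitem[Marinucci and Peccati(2011)]{MP} Marinucci, D. and Peccati, G. (2011). \emph{Random Fields on the Sphere}. Cambridge University Press.
\bibitem[Olver et~al.(2010)]{NIST} Olver, F.~W.~J., Lozier, D.~W., Boisvert, R.~F. and Clark, C.~W., eds. (2010). \emph{NIST Handbook of Mathematical Functions}. Cambridge University Press.
\bibitem[Schoenberg(1942)]{Schoenberg} Schoenberg, I.~J. (1942). Positive definite functions on spheres. \emph{Duke Math. J.} 9, 96--108.
\bibitem[Schramm and Steif(2010)]{SS} Schramm, O. and Steif, J.~E. (2010). Quantitative noise sensitivity and exceptional times for percolation. \emph{Ann. of Math.} 171, 619--672.
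\bibitem[Sogge(1986)]{Sogge} Sogge, C.~D. (1986). Oscillatory integrals and spherical harmonics. \emph{Duke Math. J.} 53, 43--65.
\bibitem[Tropp(2012)]{Tropp} Tropp, J.~A. (2012). User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.} 12, 389--434.
\bibitem[Viola(2012)]{Viola} Viola, E. (2012). The complexity of distributions. \emph{SIAM J. Comput.} 41, 191--218.
\end{thebibliography}

\end{document}
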